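# A Short Convergence Proof for Transition Constrained Bayesian Optimization via Frank-Wolfe Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

When each query to a black-box function restricts the next one, Bayesian optimization has to plan. Folch et al. (2024) give a planner for this setting and state that, averaged over episodes, it is nearly as good as a privileged planner that knows the maximizer. We give a short, self-contained proof. Convexity bounds the privileged error by the *Frank-Wolfe gap of the algorithm's own objective*, and one telescoping inequality bounds the sum of these gaps. The guarantee is stated asymptotically in the number of episodes, and we prove it in that sense, with an explicit lower-order remainder. The remainder cannot be dropped: a three-point example shows that the published bound is false if its constant is required to be uniform over problems.

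## 1 Introduction

In many experiments, such as those on flow reactors or with survey vehicles, the next measurement must be reachable from the current one. Folch et al. [1] model this with a Markov decision process. Their algorithm maintains a shrinking set $\mathcal Z_t$ of potential maximizers and plans each episode to reduce the uncertainty within that set. Their main theoretical result, Proposition C.1, compares the algorithm with a privileged one that knows the maximizer $x^\star$.

**Problem Statement.** Let $\hat d_t$ be the empirical state-action distribution after $t$ episodes, and let $\mathcal D$ be the set of distributions achievable in expectation. The algorithm minimizes a utility $G_t$, but is judged by the privileged utility $F_t$. Its average error is

$$
R_T=\frac1T\sum_{t=1}^{T-1}\Big(F_t(\hat d_t)-\min_{d\in\mathcal D}F_t(d)\Big). \tag{1}
$$

Taking the minimum covers every choice of benchmarks $d_t^\star\in\mathcal D$. Suppose the utilities are convex, $B$-Lipschitz and $L$-smooth, and their gradients differ by at most $C_t$ when tested on $\mathcal D$. The claim is that, with probability $1-\delta$,

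$$
R_T\le \mathcal O\left(\frac1T\sum_{t=1}^{T-1}C_t+\frac{L\log T}{T}+\frac{B}{\sqrt T}\log\frac1\delta\right). \tag{2}
$$

**Convergence via Frank-Wolfe gaps.** The argument in [1] treats the algorithm as an inexact method for $F_t$. It introduces a second, privileged Frank-Wolfe direction and compares it with the executed one. It then carries the discrepancy, a moving objective and a moving benchmark through a recursion. We treat the algorithm as an exact method for $G_t$. The privileged utility then appears in a single application of convexity, and the recursion involves one fixed function.

**Contributions.**

- We prove (2) as $T\to\infty$ for every fixed problem, from two inequalities and a martingale bound (Section 3). The proof needs no privileged direction, no smoothness of $F_t$, and no monotonicity of the utilities in $\mathcal Z_t$. Its only outside ingredient is Hoeffding's lemma.
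- The same proof gives a bound for every $T$. Its remainder is of order $(B\tau\log T+L\log^2T)/T$, where $\tau$ is the time of the last elimination.
- We show that the hypotheses do not imply (2) with a problem-independent constant. The dependence on $\tau$ is necessary (Section 4), and so is the second logarithm (Appendix B).

## 2 Background

We use the discrete setting of [1], with finitely many states and actions. Throughout, $\|\cdot\|$ is the Euclidean norm and $\Delta$ is the simplex over state-action pairs. Its diameter is at most $\sqrt2$.

### 2.1 Utilities for Maximum Identification

Let the unknown function be $f(x)=\Phi(x)^\top\theta$ with prior $\theta\sim\mathcal N(0,\mathbf I)$. For sets $\mathcal Z,\mathcal Z'$ of states, the variance utility [1, 2] is

$$
\mathcal U(d\mid\mathcal Z,\mathcal Z')=\max_{z\in\mathcal Z,\,z'\in\mathcal Z'}\|\Phi(z)-\Phi(z')\|^2_{\mathbf V(d)^{-1}},\qquad
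\mathbf V(d)=\sum_{x,a}d(x,a)\frac{\Phi(x)\Phi(x)^\top}{\sigma^2(x,a)}+\rho\mathbf I .
$$

For $T$ episodes of length $H$, [1] takes $\rho=1/(TH)$. The real and privileged utilities, and their gradients along the run, are

$$
G_t=\mathcal U(\cdot\mid\mathcal Z_t,\mathcal Z_t),\quad F_t=\mathcal U(\cdot\mid\mathcal Z_t,\{x^\star\}),\quad g_t=\nabla G_t(\hat d_t),\quad g_t^\star=\nabla F_t(\hat d_t).
$$

The convergence proof does not use the specific form of $\mathcal U$.

### 2.2 Planning in Markov Chains

Episode $t=0,1,\dots$ produces a trajectory with normalized visit counts $v_t\in\Delta$. Their conditional mean $q_t$, given the history, lies in the visitation polytope $\mathcal D\subseteq\Delta$. We set $\hat d_t=\frac1t\sum_{s<t}v_s$, so that

$$
\hat d_{t+1}=\hat d_t+\frac{v_t-\hat d_t}{t+1}. \tag{3}
$$

Feedback is episodic, so $\mathcal Z_t$ is determined before episode $t$ starts. As in the proof in [1], the policy for $t\ge1$ satisfies

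$$
q_t\in\operatorname*{arg\,min}_{d\in\mathcal D}\ g_t^\top d. \tag{4}
$$

Algorithm 1 of [1], as printed, instead solves the planning problem afresh after every transition. Appendix A shows that our bounds cover this too, with $(H+1)L$ in place of $L$.

The *Frank-Wolfe gap* is $\gamma_t=\max_{d\in\mathcal D}g_t^\top(\hat d_t-d)$. Under (4) it equals $g_t^\top(\hat d_t-q_t)$.

### 2.3 Additional Related Works

**Frank-Wolfe with simple averaging.** Using the gap as a certificate goes back to Frank and Wolfe [3]; see also Jaggi [4]. Our inequality (7) is a noisy version of the telescoped inequality in the proof of Theorem 2.1 of Freund and Grigas [5], who also bound the smallest gap and treat inexact gradients. Bansal and Gupta [6] present that calculation as a potential argument. Our contribution is to apply it to the real utility, extract the *sum* of the gaps, and only then pass to the privileged utility.

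**Optimizing empirical allocations.** The closest proofs are those of Berthet and Perchet [7] and of Mutný, Janik and Krause [8], on which [1] builds. They bound the final iterate for a fixed objective, which does not give the average (1). We follow [8] in treating the sampling error as a martingale.

**Vector martingales.** Up to constants, Lemma 3.3 is the Hilbert-space Azuma inequality; see Pinelis [9, Theorem 3.5]. We include a short proof.

## 3 Convergence to the Privileged Allocation

Let $\tau\ge1$ be the first index with $\mathcal Z_\tau=\dots=\mathcal Z_{T-1}$. It may be random, and it need not be a stopping time.

**Proposition 3.1.** *Let feedback be episodic. Suppose that, for every $t$,*

1. *$F_t$ and $G_t$ are convex on $\Delta$;*
2. *they are locally $B$-Lipschitz in $\|\cdot\|_\infty$, where $B>0$;*
3. *$G_t(d')\le G_t(d)+\nabla G_t(d)^\top(d'-d)+\frac L2\|d'-d\|^2$ for all $d,d'\in\Delta$;*
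4. *$\sup_{d\in\mathcal D}|(g_t-g_t^\star)^\top d|\le C_t$.*

*Then for every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_T\le\frac2T\sum_{t=1}^{T-1}C_t+26B\sqrt{\frac{\log(2/\delta)}T}+\frac{(3B\tau+L\log T)\big(3+\log(T/\tau)\big)}T. \tag{5}
$$

**Corollary 3.2** (Proposition C.1 of [1]). *Fix a problem that satisfies 1–4 and has decreasing sets $\mathcal Z_t$. For each $\delta\le1/2$ there is a $T_0$ such that, for every $T\ge T_0$, with probability at least $1-\delta$,*

$$
R_T\le\frac2T\sum_{t=1}^{T-1}C_t+\frac{60B}{\sqrt T}\log\frac1\delta .
$$

*In particular, (2) holds. If the last elimination time is bounded, as it is for any given sequence of sets, then $T_0$ does not depend on $\delta$.*

The hypotheses are those of [1], in the form used in its proof, with smoothness of $F_t$ omitted. Convexity is stated on $\Delta$ because both proofs apply it at $\hat d_t$, which can leave $\mathcal D$ when transitions are random. The variance utility is convex on all of $\Delta$. From hypothesis 2 we use only $\|\nabla\mathcal U\|\le\|\nabla\mathcal U\|_1\le B$.

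A *fixed* problem is one whose utility and elimination rule do not vary with $T$. If they do vary, for instance through $\rho$, then (5) still holds for each budget. It gives (2) whenever $B\tau\log T+L\log^2T=\mathcal O(B\sqrt T)$. Section 4 shows that some such condition is unavoidable.

**Proof of Proposition 3.1.** Put $g_0=0$ and define

$$
S_n=\sum_{t<n}(v_t-q_t),\qquad M_n=\sum_{t<n}g_t^\top(v_t-q_t).
$$

These are martingales with increments of size at most $\sqrt2$ and $\sqrt2B$ respectively. The point $p_n=\hat d_n-S_n/n$ is the average of $q_0,\dots,q_{n-1}$, so it lies in $\mathcal D$.

*The gap bounds the privileged error.* For any $d\in\mathcal D$, hypotheses 1, 2 and 4 give

$$
F_t(\hat d_t)-F_t(d)\le g_t^\top(\hat d_t-d)+(g_t^\star-g_t)^\top\Big(p_t-d+\frac{S_t}t\Big)\le\gamma_t+2C_t+\frac{2B\|S_t\|}t. \tag{6}
$$

*The gaps telescope.* Let $G=G_\tau$ and $h_t=G(\hat d_t)-\min_{\mathcal D}G$. For $\tau\le t<T$ we have $G_t=G$, so smoothness, (3) and (4) give

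$$
(t+1)(h_{t+1}-h_t)\le-\gamma_t+g_t^\top(v_t-q_t)+\frac L{t+1}.
$$

Sum over $\tau\le t<n$, and note that $\tau h_\tau$ and $|M_\tau|$ are each at most $\sqrt2B\tau$. With $K=3B\tau+L\log T$, we obtain

$$
nh_n+\sum_{t=\tau}^{n-1}(\gamma_t-h_t)\le K+M_n\qquad(\tau\le n\le T). \tag{7}
$$

We use (7) twice. Convexity gives $\gamma_t\ge h_t$, so dropping the sum shows that $h_n\le(K+M_n)/n$. Next take $n=T$. Since $Th_T\ge T\big(G(\hat d_T)-G(p_T)\big)\ge-B\|S_T\|$, we get

$$
\sum_{t=\tau}^{T-1}\gamma_t\le K+M_T+B\|S_T\|+\sum_{t=\tau}^{T-1}\frac{K+M_t}t.
$$

The episodes before $\tau$ contribute at most $\sqrt2B\tau\le K$ to $TR_T$. Applying (6) to the others, and writing $N_t=|M_t|+2B\|S_t\|$, yields

$$
TR_T\le2\sum_{t=1}^{T-1}C_t+K\Big(3+\log\frac T\tau\Big)+W,\qquad W=N_T+\sum_{t=1}^{T-1}\frac{N_t}t.
$$

This holds on every run, and $W$ does not involve $\tau$.

*The noise concentrates.* Consider the sub-Gaussian norm $\|X\|_{\psi}=\inf\{a>0:\mathbb E\,e^{X^2/a^2}\le2\}$. Lemma 3.3 below gives $\|N_t\|_\psi\le6\sqrt2B\sqrt t$. As $\sum_{t=1}^{T-1}t^{-1/2}\le2\sqrt T$, the triangle inequality gives $\|W\|_\psi\le18\sqrt2B\sqrt T<26B\sqrt T$. By Markov's inequality, $W\le26B\sqrt{T\log(2/\delta)}$ with probability at least $1-\delta$. ∎

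**Proof of Corollary 3.2.** Decreasing subsets of a finite set are eventually constant. Hence there is an $n\ge1$ such that, with probability at least $1-\delta/2$, we have $\mathcal Z_t=\mathcal Z_n$ for all $t\ge n$. On that event $\tau\le n$. Choose $T_0$ so that $(3Bn+L\log T)(3+\log T)\le B\sqrt T$ for all $T\ge T_0$. Now apply (5) with $\delta/2$, and use $26\sqrt{\log(4/\delta)}+1\le60\log(1/\delta)$. If the last elimination time is bounded, one $n$ serves for every $\delta$. ∎

It remains to supply the martingale bound.

**Lemma 3.3.** *Let $(Y_k)$ be a martingale in Euclidean space with $Y_0=0$ and increments of norm at most $c$. Then $\mathbb E\exp\big(\|Y_n\|^2/(4nc^2)\big)\le2$ for all $n\ge1$.*

**Proof.** Scale so that $c=1$. Hoeffding's lemma [10] states that $\mathbb Ee^X\le e^{r^2/2}$ whenever $\mathbb EX=0$ and $|X|\le r$. Expand $\|Y_k\|^2$ and apply the lemma conditionally to $X=2\lambda Y_{k-1}^\top(Y_k-Y_{k-1})$. For $\lambda>0$ this gives

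$$
\mathbb E\,e^{\lambda\|Y_k\|^2}\le e^\lambda\,\mathbb E\,e^{(\lambda+2\lambda^2)\|Y_{k-1}\|^2}.
$$

The numbers $\lambda_k=1/(2n+2k)$ satisfy $\lambda_k+2\lambda_k^2\le\lambda_{k-1}$. Iterating, we find $\mathbb E\,e^{\lambda_n\|Y_n\|^2}\le e^{\lambda_1+\dots+\lambda_n}\le e^{1/2}<2$. ∎

## 4 The Cost of a Late Elimination

Eliminating a candidate can move the optimal allocation, while the measurements already taken remain in $\hat d_t$. The next example uses the variance utility itself to show the resulting cost.

**Proposition 4.1.** *For any integers $1\le\tau<T$ there is a three-point problem, with decreasing sets that last change at time $\tau$, whose variance utility satisfies 1–4 after rescaling, with $B=L=1$ and $C_t=0$, and for which*

$$
R_T\ge\frac{\tau}{25T}\log\frac T\tau .
$$

This matches the term of order $B\tau\log(T/\tau)/T$ in (5). At $\tau=T/2$ it gives $R_T>1/75$, whereas the expression in (2) tends to zero. Rescaling multiplies both sides of (2) by the same factor, so no constant in (2) can serve all problems.

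The example also identifies a gap in the argument of [1]. When summing its recursion, that argument replaces the error of $\hat d_{t+1}$ under $F_t$ by its error under $F_{t+1}$, citing $F_{t+1}\le F_t$. However, the minimum decreases as well, so the error can increase. In the example it jumps from $0$ to $11/60$.

**Proof.** Take $H=1$, and let each episode query any one of $x^\star,z_1,z_2$, where

$$
\Phi(x^\star)=e_1,\qquad\Phi(z_1)=-e_1,\qquad\Phi(z_2)=\sqrt2\,e_2,\qquad\sigma^2=3T,\qquad\rho=1/T.
$$

Write $w=d(x^\star)+d(z_1)$ and $u=d(z_2)$. Then $\mathbf V(d)=\operatorname{diag}(3+w,\,3+2u)/(3T)$. Divide the utility by $3T$. The pair $(x^\star,z_1)$ then has value $P$, and the other two pairs have value $Q$, where

$$
P=\frac4{3+w},\qquad Q=\frac1{3+w}+\frac2{3+2u}.
$$

Both functions are convex. On the simplex their gradients have $\ell_1$-norm at most $8/9$, and their Hessians have operator norm at most $16/27$. Also $P-Q\ge\frac34-\frac23>0$.

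Let $\mathcal Z_t$ contain all three points for $t<\tau$, and let $\mathcal Z_t=\{x^\star,z_2\}$ for $t\ge\tau$. Near the simplex we have $F_t=G_t=P$ in the first phase and $F_t=G_t=Q$ in the second. Hence 1–4 hold with the stated constants, and $F_t$ is smooth too.

In the first phase, including the episode planned at $\hat d_0=0$, the algorithm never queries $z_2$, and its error is zero. It follows that $1-\hat d_t(z_2)\ge\tau/t$ for $t\ge\tau$. Along the simplex,

$$
\frac{\mathrm dQ}{\mathrm du}=\frac1{(4-u)^2}-\frac4{(3+2u)^2}\le\frac19-\frac4{25}<-\frac1{25}.
$$

The new optimum is therefore $u=1$, and the error at time $t\ge\tau$ is at least $\tau/(25t)$. Summing over $\tau\le t<T$ proves the claim. ∎

**Remark 4.2.** The credible-set rule of [1] can produce exactly these sets. Use intervals of $\beta$ posterior standard deviations, and take $\theta=(\beta r,0)$. Put $\kappa_n=1+n/(3T)$ and $\ell_n=r(1-1/\kappa_n)-\kappa_n^{-1/2}$. For $r>0$ this is strictly increasing in $n$, so we can choose $r$ with $\ell_{\tau-1}<0<\ell_\tau<1$.

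Divide all interval endpoints by $\beta$ and let $\beta\to\infty$ with $T$ fixed. The contribution of the observation noise then vanishes in probability. After $n$ queries of $x^\star$ or $z_1$, the largest lower endpoint is $\ell_n$, the upper endpoint of $z_1$ is $-\ell_n$, and that of $z_2$ is at least $\sqrt{6/5}$. Thus, with probability tending to one, $z_1$ is removed at time $\tau$ and the other two points survive. Only $z_2$ is queried afterwards, so $n$ stays at $\tau$ and the set does not change again.

## 5 Conclusion

We proved the asymptotic convergence guarantee for transition constrained Bayesian optimization by summing the Frank-Wolfe gaps of the utility that the algorithm actually minimizes. The comparison with the privileged planner takes one line. At finite budgets the bound has a term for the last elimination, and this term is necessary. Further work could bound that time, and the discrepancies $C_t$, for specific credible-set rules.

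## A Re-planning Within an Episode

At step $j=0,\dots,H-1$ of episode $t\ge1$, call $y\in\Delta$ *feasible* if it is the conditional mean of $v_t$ under some continuation of the trajectory so far. At step $0$ the feasible set is $\mathcal D$. Algorithm 1 of [1] chooses a feasible $y_j$ that minimizes

$$
\varphi(y)=(t+1)\Big[G_t\Big(\hat d_t+\frac{y-\hat d_t}{t+1}\Big)-G_t(\hat d_t)\Big],
$$

and follows the corresponding plan for one step.

**Lemma A.1.** *Under this rule, $g_t^\top(q_t-\hat d_t)\le-\gamma_t+HL/(t+1)$.*

**Proof.** Convexity and smoothness give $0\le\varphi(y)-g_t^\top(y-\hat d_t)\le L/(t+1)$. Hence $y_j$ minimizes $g_t^\top y$ over feasible $y$ to within $L/(t+1)$. In particular, $g_t^\top(y_0-\hat d_t)\le-\gamma_t+L/(t+1)$.

Keeping the plan from step $j$ gives a feasible vector at step $j+1$ whose conditional mean is $y_j$. With expectations conditional on the history before the episode, it follows that

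$$
\mathbb E\,g_t^\top y_{j+1}\le\mathbb E\,g_t^\top y_j+\frac L{t+1}.
$$

Sum over $j<H-1$ and use $q_t=\mathbb E\,y_{H-1}$. ∎

The mean visitation of a history-dependent policy satisfies the flow constraints, so $q_t\in\mathcal D$ still holds. The proof of Proposition 3.1 uses (4) only in the display preceding (7). Proposition 3.1 and Corollary 3.2 therefore hold for this rule, with $(H+1)L$ in place of $L$.

## B The Second Logarithm

The term $L\log^2T/T$ in (5) is of lower order for any fixed problem. Here we show that hypotheses 1–4 do not allow it to be replaced uniformly by $L\log T/T$, even when $\tau=1$. The example uses a general convex utility rather than a variance utility.

**Proposition B.1.** *For $T=4^m$ with $m\ge3$, there is a utility $F_t=G_t=G$ on $\mathcal D=\Delta$ that satisfies 1–4 with $L=12$, $B=7\sqrt{m/T}$ and $C_t=0$, and a deterministic run of (4) with $TR_T\ge m(m-1)/32$.*

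For fixed $\delta$, a uniform version of (2) would give $TR_T=\mathcal O(m)$.

**Proof.** Let $\varepsilon=2^{-m}$ and $H=1$. There is a null action, together with actions $a_k,b_k,c_k$ for $1\le k\le m$. Let $A$ be the matrix whose corresponding columns in $\mathbb R^m$ are $0$, $-2e_k$, $2e_k$ and $e_k-e_{k-1}$, where $e_0=0$. Define

$$
G(d)=\max_{\|y\|\le\varepsilon}\Big(y^\top Ad-\tfrac12\|y\|^2\Big)+\sum_{k=1}^m2^{-m-k}d(a_k).
$$

This function is convex and nonnegative, and it vanishes at the null action. The gradient of its first term is $A^\top y$, where $y$ is the projection of $Ad$ onto the ball of radius $\varepsilon$. Since $\|A\|_{\mathrm{op}}^2\le12$ and $\|A^\top y\|_1\le6\sqrt m\,\varepsilon$, the stated $L$ and $B$ are valid.

Start with $c_1$, and put $s=\min(\varepsilon,1/t)$. By induction, $tA\hat d_t$ always has the form $\pm e_k$:

- At $-e_k$, the unique smallest gradient entry is $-2s$, at $b_k$. Playing it leads to $e_k$.
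- At $e_k$, the only entries that can be negative are $-2s+2^{-m-k}$ at $a_k$ and, if $k<m$, $-s$ at $c_{k+1}$. For $t<2^{m+k}$ the rule plays $a_k$, leading to $-e_k$. For $t>2^{m+k}$ it plays $c_{k+1}$, leading to $e_{k+1}$. At equality it may play either. When $k=m$, only the first case occurs before time $T$.

The run thus reaches $e_k$ by time $2^{m+k-1}+3$ and alternates $a_k,b_k$ until time $2^{m+k}$. It plays $a_k$ at least $2^{m+k-3}$ times by then, so $G(\hat d_t)\ge k/(8t)$ for all $t\ge2^{m+k}$. The times $2^{m+k}\le t<2^{m+k+1}$ therefore contribute at least $k/16$ to $TR_T$. Summing over $k=1,\dots,m-1$ completes the proof. ∎
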